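# Modal Regression on Markov-Dependent Observations: The Spectral Gap Determines the Computational Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Modal regression is fitted by maximizing a non-concave objective, and its learning theory describes the global maximizer. For Markov-dependent data, that theory treats a small spectral gap as a loss. We show that for computation the gap acts in the opposite direction, and we determine by how much. Let the covariates form a $d$-dimensional Gaussian autoregressive chain with spectral gap $\gamma$. Let the conditional mode be linear, and let the conditional density have a bounded second derivative but be otherwise arbitrary. Then excess modal risk $\varepsilon$ can be reached in time $\exp\big((1+\gamma/\varepsilon)\,\mathrm{polylog}(d/\gamma\varepsilon)\big)$. When the parameters are polynomially related, subexponential hardness of Learning with Errors implies that the optimal exponent is $\min\{d,\gamma/\varepsilon\}^{1+o(1)}$, although polynomially many observations suffice statistically. Modal regression is thus intractable on independent data and becomes quasi-polynomial at $\gamma\approx\varepsilon$. The algorithm also tolerates a nonlinear mode, and for any positive autocorrelation its cost can be made a fixed polynomial in $d$.

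## 1 Introduction

Consider a covariate $X\in\mathbb R^d$ and a response
$$Y=f^*(X)+\xi .$$
The meaning of $f^*$ depends on how the noise $\xi$ is centered. If its conditional mean or median is zero, a linear $f^*$ can be learned by convex optimization. Modal regression assumes instead that the conditional density of $\xi$ is highest at zero. This allows skewness, heavy tails, several peaks, and even a majority of responses far from $f^*(X)$. The price is a non-concave objective.

The statistical theory goes back to Lee (1989), Kemp and Santos Silva (2012), and Yao and Li (2014). Feng, Fan, and Suykens (2020) formulated it as risk maximization. Gong et al. (2022) moved from independent samples to Markov chains. They report a learning rate in which the sample size is discounted by $2\gamma-\gamma^2$, where $\gamma$ is the absolute spectral gap, and they propose half-quadratic iterations for the optimization. These guarantees concern a global maximizer, whereas half-quadratic and EM iterations are local methods. Two questions remain. Can any efficient procedure achieve small modal risk? How does dependence change the answer?

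We answer both for the Gaussian autoregressive chain. Up to logarithmic factors, the excess risk attainable in quasi-polynomial time is $\gamma$, and improving it to $\gamma^{1+\delta}$ is cryptographically hard. A faster mixing chain therefore makes the problem harder. The hardness holds for an exactly linear, unique conditional mode. The algorithm needs no unimodality, symmetry, moment or margin condition on the noise.

Dependence is known to help computation in other settings. Examples include DNF formulas (Bshouty et al. 2005), Markov random fields (Gaitonde, Moitra, and Mossel 2024), and juntas learned from label increments (Cornacchia, Mikulincer, and Mossel 2026). These works contrast coordinate-update dynamics with independent sampling. Under Gaussian covariates, Diakonikolas et al. (2023) use queries to learn multi-index models in time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\varepsilon)}$.

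The closest lower bounds concern list-decodable regression in the statistical query model (Diakonikolas et al. 2021) and agnostic learning under lattice assumptions (Diakonikolas, Kane, and Ren 2023). Both use independent samples, and neither requires the target to be the conditional mode. To our knowledge, neither the hardness of well-specified modal regression nor a matching trade-off between spectral gap and running time was previously known.

Section 2 sets up the model and the estimator. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Model and Methodology

### 2.1 Model Setup

Let $X\sim N(0,I_d)$, and let $p(y|x)$ be the conditional density of $Y$. Assume that $p(\cdot|x)$ attains its maximum at $f^*(x)$, with $f^*$ measurable. Write $\phi$ for the standard normal density and $G$ for an independent standard normal variable. The modal risk, which is to be maximized, and its smoothed version are
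$$\mathcal R(f)=\mathbb E\,p(f(X)|X),\qquad 
\mathcal R^\sigma(f)=\mathbb E\,\frac1\sigma\phi\Big(\frac{Y-f(X)}\sigma\Big)=\mathbb E\,p(f(X)+\sigma G|X).$$
Set $\mathcal R^0=\mathcal R$, and let $\mathcal R_{\mathbf z}^\sigma$ be the empirical version on a sample $\mathbf z$. The excess risks are
$$\mathcal E(f)=\mathcal R(f^*)-\mathcal R(f),\qquad \mathcal E^\sigma(f)=\mathcal R(f^*)-\mathcal R^\sigma(f).$$
For $f_{w,b}(x)=\langle w,x\rangle+b$ and $B\ge1$, the approximation error is
$$\mathcal D=\min\{\mathcal E(f_{w,b}):\|w\|\le B,\ |b|\le B\}.$$
It vanishes when the conditional mode belongs to this class.

Norms of vectors and tensors are Euclidean (Frobenius), and $\|\cdot\|_q$ is the $L^q$ norm. The letter $C$ denotes absolute constants. Running time includes reading the data. As usual, we count arithmetic operations and elementary random draws and suppress rounding.

### 2.2 Markovian Process

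Fix a known $\gamma\in(0,1]$ and put $\rho=1-\gamma$. The covariates follow
$$X_0\sim N(0,I_d),\qquad X_{i+1}=\rho X_i+\sqrt{2\gamma-\gamma^2}\;G_{i+1},\tag{1}$$
with independent standard Gaussian innovations.

Define $P_\lambda F(x)=\mathbb EF(\lambda x+\sqrt{1-\lambda^2}\,G_1)$. If $F=\sum_kF^{=k}$ is the decomposition by Hermite degree, then $P_\lambda F=\sum_k\lambda^kF^{=k}$. The Markov operator of (1) is $P_\rho$. Hence the chain is reversible and its absolute spectral gap is $\gamma$. Independent sampling is the case $\gamma=1$.

### 2.3 Modal Regression from Levels and Increments

Fix an accuracy $\varepsilon\in(0,1)$ and set
$$\Gamma=\frac{\gamma B^2}{\varepsilon},\quad \ell=\Big\lceil C_0\log\frac{2B}{\gamma\varepsilon}\Big\rceil,\quad K=\lceil32\ell(1+\Gamma)\rceil,\quad T=\sqrt{\frac{8\ell}\varepsilon},\quad J=\Big\lceil\frac1\gamma\Big\rceil .$$
The absolute constant $C_0$ is large enough that $\ell\ge2$, $e^{-\ell}\le\varepsilon$, and
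$$\int_{|t|>T}e^{-\varepsilon t^2/8}dt\le\frac\varepsilon4,\qquad 8T2^{-\ell}\le\frac\varepsilon4,\qquad \sqrt{6Te^{-\ell}}\le\frac\varepsilon4.\tag{2}$$
Put $\mu=\varepsilon2^{-K-2}$ and $\mathcal S=\{s>0: s^2\in\frac\varepsilon4\mathbb N,\ s^2\le3B^2\}$.

Let $h_k$ be the orthonormal Hermite polynomials. Let $H_k(x)$ be the symmetric tensor with $\langle H_k(x),u^{\otimes k}\rangle=h_k(\langle u,x\rangle)$ for all unit $u$.

A *block* consists of $J+1$ consecutive observations $(X_i,Y_i)_{i=0}^J$. Given $(w,b)$, its residuals are $U_i=Y_i-f_{w,b}(X_i)$. We use three types of tensors $A=\mathbb E[W H_k(Z)]$:

| Type | Weight $W$ | Standard Gaussian vector $Z$ |
|---|---|---|
| kernel | $s^{-1}(h_k\phi)(U_0/s)$ | $X_0$ |
| level | $\cos(tU_0-\alpha)$ | $X_0$ |
| increment | $\cos(t(U_j-U_0)-\alpha)$ | $Z_j=(X_j-X_0)/\sqrt{2(1-\rho^j)}$ |

The parameters range over $1\le k\le K$, $s\in\mathcal S$, $|t|\le T$, $\alpha\in\{0,\pi/2\}$ and $1\le j\le J$.

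The estimator searches a subspace $V$ of dimension $D$, by default $V=\mathbb R^d$. A *trial* starts from $w=0$ and a uniform $b\in[-B,B]$. It repeats the following round $C_1\ell^3$ times.

1. Draw a uniform $s\in\mathcal S$ and a standard normal $G$. Record the candidate $f_{w,b+sG}$.
2. Choose a tensor type and its parameters uniformly at random. Estimate the restriction of $A$ to $V$ by its empirical mean $\hat A$ over $M=\lceil32D^K/(\varepsilon\mu^2)\rceil$ fresh blocks.
3. Compute the vector $v=\hat A(g_1,\dots,g_{k-1},\cdot)$, with independent standard Gaussian $g_i\in V$. If $v\ne0$, replace $w$ by $w+\eta v/\|v\|$, where $\eta$ is uniform on $[-B,B]$.

We run $\lceil\exp(C_2(1+\Gamma)\ell^6)\rceil$ trials. The output $\hat f$ is the candidate that maximizes $\mathcal R_{\mathbf z}^{\sqrt\varepsilon}$ on fresh data. Here $C_1,C_2$ are sufficiently large absolute constants. All blocks come from one trajectory, spaced as in Lemma 5.

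## 3 Theoretical Assessments

**Assumption 1 (Markov dependence).** The covariates follow (1). Given the covariate sequence, the $Y_i$ are independent with densities $p(\cdot|X_i)$.

**Assumption 2 (Density).** Each $p(\cdot|x)$ is twice continuously differentiable, and $|p''(y|x)|\le1$.

**Assumption 3 (Subexponential Learning with Errors, LWE).** There are a modulus $n+2\le q\le n^{O(1)}$ and a centered discrete Gaussian law $\chi$ on $\mathbb Z$, with $\mathbb E_{e\sim\chi}\cos(2\pi e/q)\ge1/2$, such that the following holds. For every $\beta<1$, every algorithm running in time $\exp(O(n^\beta))$ has advantage $o(1)$ in distinguishing between

- independent samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e \bmod q)$, where $\mathbf a$ is uniform on $\mathbb Z_q^n$, $e\sim\chi$, and the secret $\mathbf s$ is drawn once uniformly from $\{\pm1\}^n$;
- independent uniform samples from $\mathbb Z_q^n\times\mathbb Z_q$.

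Assumption 2 is the density condition of Feng, Fan, and Suykens (2020) and Gong et al. (2022), with the bound normalized by rescaling $Y$. It imposes no regularity in $x$.

Assumption 3 is used only for the lower bound. It is the binary-secret form of the usual subexponential assumption on LWE (Regev 2009). The known reductions from uniform to binary secrets multiply the dimension by $O(\log q)$ and the noise width by $O(\sqrt n)$ (Micciancio 2018; Gupte, Vafa, and Vaikuntanathan 2022).

We first record a variant of the comparison theorem of Feng, Fan, and Suykens (2020).

**Lemma 1.** Under Assumption 2, $0\le p\le1$ and $0\le\mathcal E^\sigma\le1$. For all $\sigma,s\ge0$,
$$|\mathcal R^\sigma(f)-\mathcal R^s(g)|\le\sqrt2\,\mathbb E|f(X)-g(X)|+\tfrac12|\sigma^2-s^2|.$$

**Definition 1.** For a unit vector $u$, an order-$k$ tensor $A$ is *$\Lambda$-informative* if
$$|\langle A,u^{\otimes k}\rangle|\ge\max\{\mu,\ \Lambda^{-k}\|A\|\}.$$

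The next proposition is the basis of the algorithm. Whenever a much better predictor exists, a tensor of order at most $K$ reveals the direction to it.

**Proposition 1.** Let Assumptions 1 and 2 hold. Let $w^\circ=w+ru$ with $\|u\|=1$ and $0<r\le B$. Let $\sigma^2\ge\varepsilon/4$ and $s^2=r^2+\sigma^2$, and suppose that
$$N:=\mathcal E^s(f_{w,b})\ge\max\{\varepsilon,\ 2\mathcal E^\sigma(f_{w^\circ,b})\}.$$
Then at least one of the following holds at $(w,b)$.

(i) A kernel tensor with bandwidth $s$ and order $1\le k\le\ell$ is $22\ell$-informative.

(ii) For each $t$ in a subset of $[-T,T]$ of measure at least $\varepsilon$, some level or increment tensor with frequency $t$ is $4$-informative.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $0.9$,
$$\mathcal R(f^*)-\mathcal R(\hat f)\le2\mathcal D+4\varepsilon .$$
The running time, and hence the trajectory length, is at most
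$$\exp\Big(C\Big(1+\frac{\gamma B^2}\varepsilon\Big)\log^6\frac{2dB}{\gamma\varepsilon}\Big).$$

**Remark 1.** Under Assumption 2, a peak of height $\varepsilon$ can have width about $\sqrt\varepsilon$. In one step of the chain, a linear mode moves by about $B\sqrt\gamma$. Thus $\Gamma$ is the squared number of peak widths that the mode crosses per step. The algorithm exploits this through the time order of the data, which $\mathcal R^\sigma_{\mathbf z}$ ignores.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\gamma<1$. With a data-dependent choice of $V$, the guarantee of Theorem 1 holds in total time
$$d^{\,C}\exp\Big(C\Big(1+\frac{\gamma B^2}{(1-\gamma)\varepsilon}\Big)^2\log^6\frac{2B}{\gamma\varepsilon}\Big).$$

**Remark 2.** The exponent of $d$ is absolute. It depends neither on the accuracy nor on how weak the autocorrelation is.

**Theorem 3.** Let Assumption 3 hold and fix $\beta\in(0,1)$. Let $d,\gamma,\varepsilon$ be efficiently computable functions of $n$ with
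$$d\ge n,\qquad \gamma/\varepsilon\ge400\,n\log n,\qquad \max\{d,1/\varepsilon\}\le\exp(n^\beta).$$
Consider any learner that runs in time $\exp(n^\beta)$ and outputs a function $\hat f$ evaluable in that time. For all large $n$, there is a model satisfying Assumptions 1 and 2 on which
$$\mathbb P\{\mathcal R(f^*)-\mathcal R(\hat f)\le\varepsilon\}<2/3 .$$
In this model the conditional mode is unique at every $x$ and equals $\langle w^*,x\rangle$, with $\|w^*\|=1$.

**Remark 3.** The output need not be linear. The theorem therefore covers regularized kernel expansions fitted by half-quadratic or EM iterations, with any efficient initialization and tuning.

**Corollary 1.** Let $B=1$, $\mathcal D=0$, $d=\lceil\varepsilon^{-a}\rceil$ and $\gamma=\varepsilon^c$, with $a>0$ and $c\ge0$ fixed. Under Assumptions 1 and 2, polynomially many observations suffice for excess risk $\varepsilon$. As $\varepsilon\to0$, the computational cost is as follows.

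(i) If $c\ge1$, time $\exp(O(\log^6(1/\varepsilon)))$ suffices.

(ii) If $c<1$, put $\nu=\min\{a,1-c\}$. For every $\delta>0$, time $\exp(\varepsilon^{-\nu-\delta})$ suffices. Under Assumption 3, time $\exp(\varepsilon^{-\nu+\delta})$ does not.

## 4 Proofs

We begin with the auxiliary results.

*Proof of Lemma 1.* At the mode $p'=0$, so $p(f^*(x)+y|x)\ge p(f^*(x)|x)-y^2/2$. Integrating over $[-1,1]$ gives $p\le1$. Next, $0\le p(y+h|x)\le1+hp'(y|x)+h^2/2$ for all $h$, so $|p'|\le\sqrt2$. For $s\ge\sigma$, represent $sG$ as $\sigma G+\sqrt{s^2-\sigma^2}\,G'$ and expand to second order in the last term. ∎

**Lemma 2** (standard Gaussian facts; see O'Donnell 2014, Chapters 9 and 11). Let $Z\sim N(0,I_D)$.

(a) For an order-$k$ tensor $S$, $\|\langle S,H_k(Z)\rangle\|_2\le\|S\|$. Consequently $\|\mathbb E[WH_k(Z)]\|\le\|W\|_2$ and $\mathbb E\|H_k(Z)\|^2\le D^k$.

(b) A polynomial $F$ of degree at most $k$ satisfies $\|F(Z)\|_q\le(q-1)^{k/2}\|F(Z)\|_2$ for $q\ge2$.

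We also use $|h_k\phi|\le1$, which follows from Cramér's inequality $|h_k(z)|\le1.09e^{z^2/4}$.

**Lemma 3.** Let $Z\sim N(0,1)$, and let $W$ be a complex random variable on the same space with $|W|\le1$. Put $a_k=\mathbb E[Wh_k(Z)]$ and $\pi_k(\theta)=e^{-\theta^2/2}\theta^k/\sqrt{k!}$. Then
$$\mathbb E[We^{-i\theta Z}]=\sum_{k\ge0}(-i)^k\pi_k(\theta)a_k,\qquad \sum_k|\pi_k(\theta)a_k|\le1 .$$
Moreover:

(a) If $K\ge2\theta^2+4\ell$, then $\sum_{k>K}|\pi_k(\theta)a_k|\le4^{-\ell}$.

(b) If $\theta^2\ge8\ell$, then $\sum_{k\le\ell}|\pi_k(\theta)a_k|\le2^{-\ell}$ and $\sum_{k\ge0}|\pi_k(\theta)|2^{-k}\le2\cdot4^{-\ell}$.

*Proof.* The identity follows from the Hermite generating function. Bessel's inequality gives $\sum|a_k|^2\le1$, and $(\pi_k^2)_k$ is the Poisson law with mean $\theta^2$. Markov's inequality gives
$$\sum_{k>K}\pi_k^2\le2^{-K}e^{\theta^2},\qquad \sum_{k\le\ell}\pi_k^2\le2^\ell e^{-\theta^2/2}.$$
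Cauchy–Schwarz now proves all the bounds involving $a_k$. It also gives
$$\sum_k|\pi_k|2^{-k}\le\Big(\sum_k\pi_k^22^{-k}\Big)^{1/2}\Big(\sum_k2^{-k}\Big)^{1/2}=\sqrt2e^{-\theta^2/4}.\qquad∎$$

Random contraction is a familiar device in tensor decomposition (Ma, Shi, and Steurer 2016). We need a version that assumes no decomposition.

**Lemma 4.** Let $A\ne0$ be symmetric of order $k$, with $|\langle A,u^{\otimes k}\rangle|\ge\Lambda^{-k}\|A\|$ for a unit $u$ and $\Lambda\ge1$. For independent standard Gaussian $g_i$, the vector $v=A(g_1,\dots,g_{k-1},\cdot)$ satisfies
$$\mathbb P\{|\langle v,u\rangle|>\|v\|/(2\Lambda)\}\ge e^{-7k\Lambda^2}.$$

*Proof.* Put $\tau^2=2\Lambda^2$ and
$$m_j=\mathbb E\,A(g_1+\tau u,\dots,g_j+\tau u,g_{j+1},\dots,g_k)^2 .$$
Then $m_0=\|A\|^2$, and Jensen's inequality gives $m_k\ge\tau^{2k}\langle A,u^{\otimes k}\rangle^2\ge2^km_0$.

Let $\mathbb Q_j$ be the law under which $g_1,\dots,g_{j-1}$ are shifted by $\tau u$. By symmetry of $A$,
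$$\mathbb E_{\mathbb Q_j}\|v\|^2=m_{j-1},\qquad \tau^2\,\mathbb E_{\mathbb Q_j}\langle v,u\rangle^2=m_j-m_{j-1}.$$
In particular, every $m_j$ is positive. Choose $j$ with $m_j\ge2m_{j-1}$.

The event in the statement is $E=\{2\tau^2\langle v,u\rangle^2>\|v\|^2\}$. Its complement contributes at most half of $\mathbb E_{\mathbb Q_j}\langle v,u\rangle^2$. Since $\langle v,u\rangle$ has degree at most $k-1$, Cauchy–Schwarz and Lemma 2(b) with $q=4$ give
$$\mathbb Q_j(E)\ge\tfrac14\,9^{-(k-1)}\ge9^{-k}.$$
Finally, $\mathbb Q_j(E)^2\le\mathbb P(E)\,\mathbb E(d\mathbb Q_j/d\mathbb P)^2=\mathbb P(E)e^{(j-1)\tau^2}$, and $\log81+2<7$. ∎

**Lemma 5.** (a) Any $m$ blocks separated by $C\gamma^{-1}\log(2md)$ steps are within total variation distance $0.01$ of independent blocks.

(b) Given $m$ candidates, $C\varepsilon^{-3}\log(2m)$ fresh independent observations estimate all their values of $\mathcal R^{\sqrt\varepsilon}$ within $\varepsilon/2$, with probability at least $0.99$. On this event, the empirical maximizer has excess risk within $2\varepsilon$ of the best candidate.

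*Proof.* For separation $h$, the chain rule and the Markov property bound the relative entropy from the product law by
$$m\,I(X_0;X_h)=-\frac{md}2\log(1-\rho^{2h}).$$
Pinsker's inequality gives (a). Part (b) follows from Hoeffding's inequality for summands in $[0,\varepsilon^{-1/2}]$, together with Lemma 1. ∎

### 4.1 Proof of Proposition 1

Write $(X,U)=(X_0,U_0)$ and $\xi_i=Y_i-f_{w^\circ,b}(X_i)=U_i-r\langle u,X_i\rangle$.

**Step I: Expanding the risk difference.** Let $\psi(t)=\mathbb Ee^{it\xi_0}$ and $a_k(t)=\mathbb E[e^{itU}h_k(\langle u,X\rangle)]$. By Lemma 3,
$$\psi(t)=\sum_{k=0}^\ell(-i)^k\pi_k(tr)a_k(t)+Q(t),\tag{3}$$
where $Q(t)$ is the sum over $k>\ell$ and $|Q(t)|\le1$. Differentiating the Fourier representation of the normal density $k$ times gives
$$\frac1{2\pi}\int e^{-\sigma^2t^2/2}(-i)^k\pi_k(tr)e^{ity}dt=\Big(\frac rs\Big)^k\frac1s(h_k\phi)\Big(\frac ys\Big).$$
Let $A_k$ be the kernel tensor of order $k$ and bandwidth $s$. Integrate (3) against $e^{-\sigma^2t^2/2}/(2\pi)$. The left side becomes $\mathcal R^\sigma(f_{w^\circ,b})$, and the term $k=0$ becomes $\mathcal R^s(f_{w,b})$. Therefore
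$$\frac N2\le\mathcal R^\sigma(f_{w^\circ,b})-\mathcal R^s(f_{w,b})
=\sum_{k=1}^\ell\Big(\frac rs\Big)^k\langle A_k,u^{\otimes k}\rangle+\frac1{2\pi}\int e^{-\sigma^2t^2/2}Q(t)\,dt.\tag{4}$$

**Step II: Bounding kernel tensors by the excess risk.** Define
$$\Delta=p(f^*(X)|X)-p(f_{w,b}(X)+sG|X).$$
Because $f^*$ is the conditional mode, $0\le\Delta\le1$. Also $\mathbb E\Delta=N$. For $k\ge1$ we have $\mathbb Eh_k(G)=0$, so
$$A_k=\mathbb E[p(f_{w,b}(X)+sG|X)\,h_k(G)H_k(X)]=-\mathbb E[\Delta\,h_k(G)H_k(X)].$$
We now use the argument behind the level-$k$ inequality (O'Donnell 2014). For $\|S\|=1$, the polynomial $h_k(G)\langle S,H_k(X)\rangle$ has degree at most $2k$ and $L^2$ norm at most one. Hölder's inequality and Lemma 2(b) with $q=\ell$ give
$$\|A_k\|\le N^{1-1/\ell}\ell^k\le eN\ell^k,$$
since $N\ge\varepsilon\ge e^{-\ell}$.

If $|\langle A_k,u^{\otimes k}\rangle|\ge2^{-k}N/4$ for some $1\le k\le\ell$, then (i) holds, because $8e<22$. Otherwise (4) implies
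$$\int e^{-\varepsilon t^2/8}|Q(t)|\,dt\ge\frac{\pi N}2>\frac{3\varepsilon}2 .$$
By (2) and $|Q|\le1$, the set $\mathcal T=\{|t|\le T:|Q(t)|>4\cdot2^{-\ell}\}$ then has measure at least $\varepsilon$.

**Step III: Finding an informative tensor for each $t\in\mathcal T$.** Level and increment tensors have norm at most one. It therefore suffices to find $1\le k\le K$ such that $|a_k(t)|>2^{-k}$, or such that for some $j\le J$,
$$\big|\mathbb E[e^{it(U_j-U_0)}h_k(\langle u,Z_j\rangle)]\big|>2^{-k}.$$
The real or imaginary part then exceeds $2^{-k-1}\ge\max\{\mu,4^{-k}\}$ in absolute value. Suppose that no such coefficient exists.

If $t^2r^2\le8\ell$, Lemma 3(a) gives $|Q(t)|\le\sum_{k>\ell}2^{-k}+4^{-\ell}\le2\cdot2^{-\ell}$. This contradicts $t\in\mathcal T$.

If $t^2r^2>8\ell$, put $\theta_0=0$ and $\theta_j=tr\sqrt{2(1-\rho^j)}$. Then $\theta_J^2\ge2(1-e^{-1})t^2r^2>8\ell$, while
$$\theta_j^2-\theta_{j-1}^2\le2\gamma T^2B^2=16\ell\Gamma .$$
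Hence some $1\le j\le J$ satisfies $8\ell<\theta_j^2\le8\ell+16\ell\Gamma$. In particular, $K\ge2\theta_j^2+4\ell$.

Let $F(x)=\mathbb E[e^{it\xi_0}|X_0=x]$. Conditional independence and the nonnegative spectrum of $P_\rho$ give
$$\mathbb Ee^{it(\xi_j-\xi_0)}=\mathbb E[\overline F\,P_{\rho^j}F]=\sum_k\rho^{jk}\|F^{=k}\|_2^2\ge|\mathbb EF|^2=|\psi(t)|^2.\tag{5}$$
The left side equals $\mathbb E[e^{it(U_j-U_0)}e^{-i\theta_j\langle u,Z_j\rangle}]$. By our supposition and Lemma 3(a),(b), its modulus is at most $2\cdot4^{-\ell}+4^{-\ell}$. Thus $|\psi(t)|\le2\cdot2^{-\ell}$.

Lemma 3(b) with $\theta=tr$ also gives $|\psi(t)-Q(t)|\le2^{-\ell}$. So $|Q(t)|\le3\cdot2^{-\ell}$, again a contradiction. This proves (ii). ∎

### 4.2 Proof of Theorem 1

By Lemma 5(a), we may treat the blocks as independent. We prove the guarantee for any subspace $V$ with the following property: there are $w^\circ\in V$, $b^\circ$ and $\sigma_0$ such that
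$$\|w^\circ\|,|b^\circ|\le B,\qquad \frac\varepsilon4\le\sigma_0^2\le B^2+\frac\varepsilon4,\qquad \mathcal E^{\sigma_0}(f_{w^\circ,b^\circ})\le\mathcal D+\frac\varepsilon4.\tag{6}$$
For $V=\mathbb R^d$, Lemma 1 gives (6) with $\sigma_0^2=\varepsilon/4$.

**Step I: Terminal states.** With probability at least $\varepsilon/(24B)$, a trial has $|b-b^\circ|\le\varepsilon/12$. Condition on this event.

For $w\in V$ with $r=\|w^\circ-w\|\le B$, let $s=s(w)$ be the least element of $\mathcal S$ with $s^2\ge r^2+\sigma_0^2$. Then $\sigma^2:=s^2-r^2$ lies in $[\sigma_0^2,\sigma_0^2+\varepsilon/4]$. Lemma 1 gives
$$\mathcal E^\sigma(f_{w^\circ,b})\le\mathcal D+\varepsilon/2 .$$
Call $w$ *terminal* if $\mathcal E^s(f_{w,b})\le2\mathcal D+\varepsilon$. If $w$ is not terminal, Lemma 1 gives $\sqrt2r+r^2/2\ge\varepsilon/2$. Hence $r\ge\varepsilon/4$, and Proposition 1 applies with $u=(w^\circ-w)/r$.

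**Step II: Progress from a non-terminal state.** A round selects an informative tensor supplied by Proposition 1 with probability at least
$$\frac{\varepsilon}{12TKJ|\mathcal S|}\ge e^{-C\ell}.$$
In both cases of the proposition, $\Lambda\le22\ell$ and $k\Lambda^2\le C(1+\Gamma)\ell^3$. Since $u\in V$, the restriction $A_V$ is still $\Lambda$-informative.

All weights satisfy $W^2\le4/\varepsilon$, so Lemma 2(a) gives $\mathbb E\|\hat A-A_V\|^2\le\mu^2/8$. With probability at least $1/2$ the error is at most $\mu/2$, and then
$$|\langle\hat A,u^{\otimes k}\rangle|\ge(3\Lambda)^{-k}\|\hat A\|>0 .$$
By Lemma 4, with conditional probability at least $e^{-63k\Lambda^2}$, the number $\eta^*=\langle ru,v\rangle/\|v\|$ satisfies $r/(6\Lambda)\le|\eta^*|\le B$.

The step $\eta$ falls between $\eta^*/2$ and $\eta^*$ with probability at least $r/(24\Lambda B)\ge e^{-C\ell}$. The new squared distance to $w^\circ$ is then
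$$r^2-\eta^{*2}+(\eta-\eta^*)^2\le r^2\Big(1-\frac1{48(22\ell)^2}\Big).\tag{7}$$
Thus, conditionally on the past, (7) occurs with probability at least $\exp(-C(1+\Gamma)\ell^3)$.

**Step III: Repetition and selection.** Initially $r\le B$, and non-terminal states have $r\ge\varepsilon/4$. So fewer than $C_1\ell^3$ consecutive steps satisfying (7) must reach a terminal state. A trial does so with probability at least $\exp(-C(1+\Gamma)\ell^6)$.

At a terminal state, the next candidate uses bandwidth $s(w)$ with probability $1/|\mathcal S|$. We have $\mathbb E_G\mathcal E(f_{w,b+sG})=\mathcal E^s(f_{w,b})\le1$. By Markov's inequality, with probability at least $\varepsilon/2$ this candidate has excess risk at most $\mathcal E^s(f_{w,b})+\varepsilon\le2\mathcal D+2\varepsilon$.

For large $C_2$, some trial records such a candidate with probability at least $0.99$. Lemma 5(b) then gives $\mathcal E(\hat f)\le2\mathcal D+4\varepsilon$. The total failure probability is at most $0.03$.

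Each tensor has at most $D^K$ entries. Including the skipped observations, the total time is at most
$$d^{\,C}(2D)^{CK}\exp(C(1+\Gamma)\ell^6).\tag{8}$$
Taking $D=d$ proves the theorem. ∎

### 4.3 Proof of Theorem 2

We find a small subspace satisfying (6). The construction adapts the influence matrix of Diakonikolas et al. (2023), with consecutive observations replacing their queries.

**Step I: Estimating the influence matrix.** Let $F_t(x)=\mathbb E[e^{itY}|X=x]$ and $\tilde F_t=P_{\sqrt\rho}F_t$. Define the positive semidefinite matrix
$$\Sigma=\int_{-T}^T\operatorname{Re}\mathbb E\big[\nabla\tilde F_t\,\overline{\nabla\tilde F_t}^{\top}\big]dt .$$
Since $\mathbb E\|\nabla\tilde F_t\|^2=\sum_kk\rho^k\|F_t^{=k}\|_2^2\le1/\gamma$, its trace is at most $2T/\gamma$.

A consecutive pair can be represented as
$$X_0=\sqrt\rho\,\bar X+\sqrt\gamma\,g_0,\qquad X_1=\sqrt\rho\,\bar X+\sqrt\gamma\,g_1,$$
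with independent standard Gaussian $\bar X,g_0,g_1$. The learner obtains such variables by drawing $\bar X$ from its Gaussian conditional law given $(X_0,X_1)$. Differentiating the Gaussian kernel gives
$$\nabla\tilde F_t(x)=\sqrt{\rho/\gamma}\;\mathbb E[F_t(\sqrt\rho\,x+\sqrt\gamma\,g_0)\,g_0].$$
Therefore, with $t$ uniform on $[-T,T]$,
$$\Sigma=\frac{2T\rho}\gamma\,\mathbb E[\cos(t(Y_0-Y_1))\,g_0g_1^\top].$$

Put $\delta=\exp(-\ell-8\ell\Gamma/\rho)$. By Chebyshev's inequality, $C(Td/(\gamma\delta))^2$ blocks give a symmetrized estimate within $\delta$ of $\Sigma$, with probability at least $0.99$. Let $V$ be spanned by its eigenvectors with eigenvalue above $2\delta$.

Then $u^\top\Sigma u\ge\delta$ for unit $u\in V$, so $D\le2T/(\gamma\delta)$. Also $u^\top\Sigma u\le3\delta$ for unit $u\perp V$. If $V=\{0\}$, replace it by any line.

**Step II: Verifying (6).** Let $f_{w,b}$ attain $\mathcal D$. Write $w=w^\circ+ru$, where $w^\circ\in V$ and $u\perp V$ is a unit vector; the case $r=0$ is immediate. Set $\sigma^2=\varepsilon/4$ and $\sigma_0^2=\sigma^2+r^2$. Let $\mathbb E_u$ integrate out the coordinate along $u$. Fourier inversion gives
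$$\mathcal R^\sigma(f_{w,b})-\mathcal R^{\sigma_0}(f_{w^\circ,b})=\frac1{2\pi}\int e^{-\sigma^2t^2/2-itb}\,\mathbb E\big[(F_t-\mathbb E_uF_t)e^{-it\langle w,X\rangle}\big]dt.\tag{9}$$
The expectation has modulus at most $2$. For $|t|\le T$, Cauchy–Schwarz over Hermite degrees bounds it by
$$\|\tilde F_t-\mathbb E_u\tilde F_t\|_2\Big(\sum_k\rho^{-k}\pi_k(t\|w\|)^2\Big)^{1/2}\le\|\partial_u\tilde F_t\|_2\;e^{4\ell\Gamma/\rho}.$$
Here we used that $P_{\sqrt\rho}$ commutes with $\mathbb E_u$, the Gaussian Poincaré inequality, and $\sum_k\rho^{-k}\pi_k(\theta)^2=e^{\gamma\theta^2/\rho}$.

Moreover,
$$\int_{-T}^T\|\partial_u\tilde F_t\|_2\,dt\le\sqrt{2T\,u^\top\Sigma u}\le\sqrt{6T\delta}.$$
By (2), the modulus of (9) is at most $(\varepsilon/4+\varepsilon/2)/(2\pi)<\varepsilon/8$. Since $\mathcal E^\sigma(f_{w,b})\le\mathcal D+\varepsilon/8$, property (6) follows. Substituting $\log D\le C\ell(1+\Gamma/\rho)$ in (8) completes the proof. ∎

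### 4.4 Proof of Theorem 3

We turn LWE samples into a trajectory. Hiding a periodic signal in Gaussian data is the idea of continuous LWE (Bruna et al. 2021; Gupte, Vafa, and Vaikuntanathan 2022). Diakonikolas, Kane, and Ren (2023) removed the dependence of the required frequency on the sample size, and our rejection step serves the same purpose. Two further features are needed here: the covariates must follow (1), and the periodic signals must add up to a unique linear mode.

Throughout, $n$ is large, so $\varepsilon$ is small.

**Step I: The hard models.** Let $L=1/(24\varepsilon)$, and note that $L\ge n$. Let $\omega/L$ be the density of
$$L\big(V_0+(V_1+V_2+V_3)/6\big),$$
where the $V_i$ are independent and uniform on $[-1/2,1/2]$. Then:

- $0\le\omega\le1$, with $\omega=1$ on $[-L/4,L/4]$ and $\omega(y)=0$ for $|y|\ge3L/4$;
- $\omega\in C^2$, with $|\omega'|\le C\varepsilon$ and $|\omega''|\le C\varepsilon^2$;
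- $\int\omega(y)e^{ity}dy=0$ for every nonzero $t\in(2\pi/L)\mathbb Z$.

Let $k_0=\lfloor L/(12\pi\sqrt\varepsilon)\rfloor$ and $\Omega=\{2\pi k/L:k_0\le k<2k_0\}$. Every $t\in\Omega$ satisfies $1/(7\sqrt\varepsilon)\le t\le1/(3\sqrt\varepsilon)$. Define
$$\zeta(y)=\frac1{k_0}\sum_{t\in\Omega}\cos(ty).$$
Since the integers $k$ are consecutive, $\zeta(y)=1$ exactly when $y\in L\mathbb Z$.

For $\mathbf s\in\{\pm1\}^n$, let $w^*=(\mathbf s/\sqrt n,0)\in\mathbb R^d$ and $z=\langle w^*,x\rangle$. Put
$$p_0(y|x)=\varepsilon\,\omega(y)\big(24+4\zeta(y-z)\big).$$
Let $p=p_0$ when $|z|\le L/4$. Otherwise define $p$ by replacing $\omega(y)$ with $\omega(y-z)$.

Both are probability densities, and $|p''|\le4/9+o(1)\le1$. We have $p(y|x)\le28\varepsilon$, with equality at $y=z$. Equality requires $y-z\in L\mathbb Z$, and the window vanishes at all other such points. Thus $z$ is the unique mode, and $\mathcal R(f^*)=28\varepsilon$.

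Samples of size $m$ from $p$ and $p_0$ can be coupled to agree unless some $|\langle w^*,X_i\rangle|$ exceeds $L/4$. This has probability at most $2me^{-n^2/32}$, which is $o(1)$ for $m=\exp(O(n^\beta))$. It therefore suffices to simulate $p_0$.

**Step II: An exact simulation.** For $z\in\mathbb R$ and $a\in\mathbb Z_q$, define
$$\Phi_z(a)=\frac1q\sum_{|k|\le n}\Big(1-\frac{|k|}{n+1}\Big)e^{ik(z-2\pi a/q)}.$$
The sum is a Fejér kernel, so $0\le q\Phi_z\le n+1$. Since $q\ge n+2$, orthogonality of characters gives
$$\sum_a\Phi_z(a)=1,\qquad \sum_a\Phi_z(a)e^{\pm2\pi ia/q}=\frac n{n+1}e^{\pm iz}.\tag{10}$$
Put
$$\kappa=\Big(\frac n{n+1}\Big)^n\,\mathbb E_{e\sim\chi}\cos(2\pi e/q)\ge\frac16 .$$

Given the previous covariate $x$, let $\mathcal N_j=N(\rho x_j,1-\rho^2)$ be the required law of coordinate $j$. For the first observation use $\mathcal N_j=N(0,1)$. In both cases the variance is at least $\gamma$. Generate the next observation as follows.

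1. Draw $t$ uniformly from $\Omega$. For $j\le n$, define $\nu_j(a)=\int\Phi_{tz/\sqrt n}(a)\,\mathcal N_j(dz)$.
2. Read input samples $(\mathbf a,c)$ until one is accepted, using acceptance probability $\frac12\prod_{j\le n}q\nu_j(a_j)$.
3. Draw the coordinates of $X$ independently. For $j\le n$ use the law $\Phi_{tz/\sqrt n}(a_j)\mathcal N_j(dz)/\nu_j(a_j)$. For $j>n$ use $\mathcal N_j$.
4. Put $\theta=2\pi c/q$, and draw $Y$ from the density $\varepsilon\,\omega(y)\big(24+\frac4\kappa\cos(ty-\theta)\big)$.

Each $\nu_j(a)$ is an explicit finite sum of Gaussian characteristic functions. Since $t^2\gamma\ge\gamma/(49\varepsilon)\ge8n\log n$,
$$|q\nu_j(a)-1|\le2n\,e^{-t^2\gamma/(2n)}\le2n^{-3}.$$
Hence the acceptance probability in item 2 is at most one, and its mean is exactly $1/2$. Items 3 and 4 can be carried out by rejection sampling from $\mathcal N_j$ and $\omega/L$, with $O(n)$ and $O(1)$ expected attempts respectively.

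Condition on the past and on $t$. The accepted $\mathbf a$ has law $\prod_j\nu_j$. By item 3, the pair $(X,\mathbf a)$ then has joint law
$$\prod_{j\le d}\mathcal N_j(dz_j)\prod_{j\le n}\Phi_{tz_j/\sqrt n}(a_j).$$
Thus $X$ has exactly the required transition law and is independent of $t$ given the past.

For LWE input, the error $e$ is independent of $(X,\mathbf a,t)$. Equation (10) gives
$$\mathbb E[e^{i\theta}\mid X,t,\text{past}]=\kappa\,e^{it\langle w^*,X\rangle}.$$
Averaging the density in item 4 over $\theta$ and $t$ shows that $Y$ has density $p_0(\cdot|X)$ given $X$ and the past. The generated trajectory therefore satisfies Assumption 1 with density $p_0$.

For uniform input, the same conditional expectation is zero. Then $Y$ has density $24\varepsilon\,\omega$, independently of $X$.

**Step III: The distinguisher.** Suppose that, for infinitely many $n$, the learner succeeds with probability at least $2/3$ on every model from Step I. Run it on the simulated trajectory. Enforce the time limits on the learner and on its output, using the value zero when a limit is exceeded.

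Generate $C\varepsilon^{-3}$ further independent observations by restarting the simulation. Declare "LWE" if $\mathcal R^{\sqrt\varepsilon}_{\mathbf z}(\hat f)>25\varepsilon$ on these observations. By Hoeffding's inequality, this empirical value is within $\varepsilon/2$ of its mean with probability at least $0.99$.

For uniform input, every function has $\mathcal R^{\sqrt\varepsilon}\le24\varepsilon$. For LWE input, with probability at least $2/3-o(1)$, Lemma 1 gives
$$\mathcal R^{\sqrt\varepsilon}(\hat f)\ge28\varepsilon-\varepsilon-\varepsilon/2=26.5\,\varepsilon .$$
The expected running time is $\exp(O(n^\beta))$. Stopping at a large constant multiple of this bound leaves advantage greater than $1/2$, contradicting Assumption 3. ∎

### 4.5 Proof of Corollary 1

Apply Lemma 5 to a grid of mesh $\varepsilon/\sqrt{d+1}$ in $[-1,1]^{d+1}$. By Lemma 1, this gives excess risk $O(\varepsilon)$. It uses $d/(\gamma\varepsilon^3)$ observations up to logarithmic factors, and time $\exp(O(d\log(d/\varepsilon)))$.

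After rescaling $\varepsilon$ by a constant, this bound and Theorem 1 prove all the upper bounds. For the lower bound, apply Theorem 3 along $\varepsilon=(n\log^2n)^{-1/\nu}$, with $\beta\in(0,1)$ satisfying $\beta\nu>\nu-\delta$. ∎

## 5 Conclusions

For modal regression on a Gaussian autoregressive chain, the ratio of spectral gap to target excess risk sets the exponent of the running time. The upper bound is unconditional, and the matching lower bound rests on subexponential LWE. In particular, thinning a slowly mixing trajectory to make it nearly independent can turn a quasi-polynomial problem into an intractable one.

The estimator is designed to locate this threshold and is not proposed as a practical solver. It remains open whether fully polynomial time and sample size can be achieved together at $\gamma\asymp\varepsilon$, and which non-Gaussian chains have the same threshold.

## References

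Bruna, J.; Regev, O.; Song, M. J.; and Tang, Y. 2021. Continuous LWE. In *STOC*.

Bshouty, N. H.; Mossel, E.; O'Donnell, R.; and Servedio, R. A. 2005. Learning DNF from random walks. *J. Comput. Syst. Sci.*, 71(3): 250–265.

Cornacchia, E.; Mikulincer, D.; and Mossel, E. 2026. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.

Diakonikolas, I.; Kane, D. M.; Kontonis, V.; Tzamos, C.; and Zarifis, N. 2023. Agnostically learning multi-index models with queries. arXiv:2312.16616.

Diakonikolas, I.; Kane, D. M.; Pensia, A.; Pittas, T.; and Stewart, A. 2021. Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.

Diakonikolas, I.; Kane, D. M.; and Ren, L. 2023. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In *ICML*. arXiv:2302.06512.

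Feng, Y.; Fan, J.; and Suykens, J. 2020. A statistical learning approach to modal regression. *J. Mach. Learn. Res.*, 21: 1–35.

Gaitonde, J.; Moitra, A.; and Mossel, E. 2024. Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. arXiv preprint.

Gong, T.; Dong, Y.; Chen, H.; Feng, W.; Dong, B.; and Li, C. 2022. Regularized modal regression on Markov-dependent observations: A theoretical assessment. In *AAAI*.

Gupte, A.; Vafa, N.; and Vaikuntanathan, V. 2022. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In *FOCS*. arXiv:2204.02550.

Kemp, G. C. R.; and Santos Silva, J. M. C. 2012. Regression towards the mode. *J. Econometrics*, 170(1): 92–101.

Lee, M.-j. 1989. Mode regression. *J. Econometrics*, 42(3): 337–349.

Ma, T.; Shi, J.; and Steurer, D. 2016. Polynomial-time tensor decompositions with sum-of-squares. In *FOCS*. arXiv:1610.01980.

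Micciancio, D. 2018. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 14(13): 1–17.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Regev, O. 2009. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6).

Yao, W.; and Li, L. 2014. A new regression model: modal linear regression. *Scand. J. Statist.*, 41(3): 656–671.
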